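# A Short Proof of Variance Reduction for Overlapping Batches in Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Love and Bayraksan showed that the variance reduction of overlapping batch means carries over to optimality gap estimation in stochastic programming. Their theorem assumes i.i.d. sampling, uniformly bounded fourth moments, a unique optimal solution that sampling misses with exponentially small probability, and a batch size growing as a power of the sample size. It states that the classical variance limit for the nonoptimized estimator implies the same limit for the optimized one. We give a short proof under these assumptions, in which one pathwise inequality handles all batches at once. The proof allows the fraction of overlap to vary, so it includes maximal overlap. It also supplies a moment bound that the original argument leaves unproved.

**Keywords:** Overlapping batch means; Multiple replications procedure; Sample average approximation; Optimality gap

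## 1 Introduction

Letting the batches of a simulation overlap lowers the asymptotic variance of the batch means variance estimator [Meketon and Schmeiser, 1984; Welch, 1987]. In stochastic programming, batches appear in the Multiple Replications Procedure (MRP) of Mak et al. [1999], which assesses the quality of a candidate solution. Love and Bayraksan [2011, 2015, n.d.] joined the two methods in the Overlapping Multiple Replications Procedure (OMRP). Later work on data reuse includes bagging bounds for optimality gaps [Lam and Qian, 2018] and overlapping batch intervals for general statistical functionals [Su et al., 2023].

In this paper we simplify the proof of the main result on OMRP, which is Theorem 2 of the manuscript [Love and Bayraksan, n.d.], called LB below. All statement numbers and comparisons refer to that manuscript. We have not examined the proofs in its conference and journal versions, and we know of no proof by other authors.

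The problem of interest is

$$z^*=\min_{x\in X}\mathbb E f(x,\xi),\tag{SP}$$

where $f$ is real valued and $X$ is deterministic. Given observations $\xi^1,\dots,\xi^m$, its sample average approximation is

$$z_m^*=\min_{x\in X}\frac1m\sum_{i=1}^m f(x,\xi^i).\tag{SP$_m$}$$

Write $x^*$ and $x_m^*$ for the respective optimal solutions. As usual, sampled optimal values and solutions are taken to be measurable, with ties broken by one fixed rule. The quantity to be estimated is the optimality gap $\mu_{\hat x}=\mathbb Ef(\hat x,\xi)-z^*$ of a fixed candidate $\hat x\in X$.

LB compares each OMRP estimator with the one obtained by replacing every batch solution by $x^*$. We keep that comparison, along with LB's union bound over batches and its reduction to a mean-square estimate for a difference of squares. To obtain the estimate, LB proves separate fourth-moment bounds for the batch means and the overall mean. It then sorts the batches into "center" and "fringe" classes and matches their distributions by reversing the sample. We replace these steps by one inequality, (7), which bounds every optimization error by the same random variable. The pattern of overlap then plays no role.

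One point needs care in either approach. A moment bound at each fixed $x$ does not bound moments at a solution chosen from the data, although the proof of LB's Lemma 2 uses it in that way. Our Lemma 1 shows that no extra assumption is needed, because exponential convergence of $x_m^*$ forces the required integrability. Its proof adapts the "one large summand" argument behind converses to convergence rates in the law of large numbers [Erdős, 1949; Baum et al., 1962].

We review batching in §2 and define OMRP in §3. The main proof occupies §4.4. The rest of §4 gives the assumptions and, for completeness, LB's results on consistency and coverage. We conclude in §5.

## 2 Background

### 2.1 Overlapping Batch Means

Take a sample size $n$, a batch size $m<n$, and an integer offset $1\le\gamma\le m$. The batches are the index sets

$$I_j=\{\gamma(j-1)+1,\dots,\gamma(j-1)+m\},\qquad j=1,\dots,b,\qquad b=\left\lfloor\frac{n-m}{\gamma}\right\rfloor+1\le n.$$

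They are disjoint when $\gamma=m$ and overlap maximally when $\gamma=1$. For data $y^1,\dots,y^n$ with batch means $\bar y_j$ and overall mean $\bar{\bar y}$, the variance of $\bar{\bar y}$ is estimated by

$$V=\frac{m}{n-m}\cdot\frac1b\sum_{j=1}^b(\bar y_j-\bar{\bar y})^2.$$

Suppose the data are i.i.d. with variance $\sigma^2$. Under suitable moment and growth conditions, $\frac nm\operatorname{Var}(nV)$ tends to $2\sigma^4$ for disjoint batches and to $\frac43\sigma^4$ for maximal overlap. When $\gamma/m=\bar\gamma$ is the reciprocal of an integer, the limit is $\frac23(2+\bar\gamma^2)\sigma^4$ [Meketon and Schmeiser, 1984; Welch, 1987; Damerdji, 1995]. Our proofs do not use these results. As in LB, the classical limit enters only as a hypothesis.

### 2.2 Multiple Replications Procedure

MRP solves (SP$_m$) on each of several disjoint batches. It records how far the sample average cost of $\hat x$ exceeds the optimal value of that batch. The mean and sample variance of these differences yield a one-sided confidence interval for $\mu_{\hat x}$.

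## 3 Overlapping Multiple Replications Procedure

OMRP carries out the same computation on the batches $I_1,\dots,I_b$. We consider sequences of integers indexed by $l$ such that

$$2\le n_l\to\infty,\qquad m_l=\lfloor n_l^r\rfloor\ \text{ for a fixed }0<r<1,\qquad 1\le\gamma_l\le m_l.\tag{1}$$

Stage $l$ uses the first $n_l$ terms of a sequence $\xi^1,\xi^2,\dots$. We suppress the subscript $l$, and all limits are taken as $l\to\infty$.

Let $x_j^*$ solve the sampling problem on batch $j$, and let $B(i)=\{j:i\in I_j\}$. The estimators of LB are

$$\bar G_j=\frac1m\sum_{i\in I_j}\big[f(\hat x,\xi^i)-f(x_j^*,\xi^i)\big],\tag{2}$$

$$\bar{\bar G}=\frac1n\sum_{i=1}^n\frac1{|B(i)|}\sum_{j\in B(i)}\big[f(\hat x,\xi^i)-f(x_j^*,\xi^i)\big],\tag{3}$$

$$VG=\frac m{n-m}\cdot\frac1b\sum_{j=1}^b\big(\bar G_j-\bar{\bar G}\big)^2.\tag{4}$$

Formula (3) presupposes that every observation belongs to a batch. Remark 1 treats observations left over after the last batch.

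## 4 Theoretical Results

We write $\|U\|_p=(\mathbb E|U|^p)^{1/p}$. The theorems are numbered as in LB.

### 4.1 Assumptions

The assumptions are those of LB.

**A1** The observations $\xi^1,\xi^2,\dots$ are i.i.d. copies of $\xi$.

**A2** $\sup_{x\in X}\mathbb Ef(x,\xi)^4<\infty$.

**A3** The solution $x^*$ of (SP) is unique, and for some $c,M>0$ we have $\mathbb P\{x_m^*\ne x^*\}\le e^{-cm}$ whenever $m>M$.

LB notes that A3 can be verified for two-stage linear programs with finitely many scenarios [Shapiro and Homem-de-Mello, 2000] and for light-tailed problems with finite $X$ [Kleywegt et al., 2002], provided the optimum is unique.

### 4.2 Nonoptimized Counterparts

Put

$$y^i=f(\hat x,\xi^i)-f(x^*,\xi^i),\qquad h(x,\xi)=f(x^*,\xi)-f(x,\xi).$$

The $y^i$ are i.i.d. with mean $\mu_{\hat x}$ and a finite fourth moment. Denote their variance by $\sigma_{\hat x}^2$. Each bracket in (2) and (3) splits as

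$$f(\hat x,\xi^i)-f(x_j^*,\xi^i)=y^i+h(x_j^*,\xi^i).\tag{5}$$

Dropping the last term gives the nonoptimized counterparts

$$\bar D_j=\frac1m\sum_{i\in I_j}y^i,\qquad \bar{\bar D}=\frac1n\sum_{i=1}^ny^i,\qquad VD=\frac m{n-m}\cdot\frac1b\sum_{j=1}^b\big(\bar D_j-\bar{\bar D}\big)^2.$$

These are the estimators of §2.1 applied to the $y^i$.

### 4.3 Consistency

The argument in this subsection is essentially LB's, and §4.4 does not depend on it.

**Theorem 1.** *Assume A1–A3 and (1). Almost surely, $\bar{\bar G}=\bar{\bar D}$ and $VG=VD$ for all large $l$. In particular, $\bar{\bar G}\to\mu_{\hat x}$ a.s. If $nVD\to\sigma_{\hat x}^2$ a.s. or in probability, then so does $nVG$.*

*Proof.* Let $E_n$ be the event that some run of $\lfloor n^r\rfloor$ consecutive observations among the first $n$ yields a solution other than $x^*$. For large $n$ we have $\mathbb P(E_n)\le ne^{-c\lfloor n^r\rfloor}$, which is summable. By the Borel–Cantelli lemma, almost surely only finitely many $E_n$ occur. Outside $E_n$ the estimators equal their counterparts. Finally, $\bar{\bar D}\to\mu_{\hat x}$ a.s. by the strong law of large numbers. ∎

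### 4.4 Variance Reduction

Define the regret of $x^*$ in a single scenario by

$$H(\xi)=\sup_{x\in X}h(x,\xi)\ge0.$$

Thus $H(\xi^1)=f(x^*,\xi^1)-z_1^*$. Comparing with scenario-by-scenario optima is the classical wait-and-see device [Madansky, 1960]. A large value of $H$ must be rare, because one such observation can overturn $x^*$ in a long sample.

**Lemma 1.** *Under A1–A3, $H(\xi)$ has finite moments of all orders.*

*Proof.* By A2, there is $K>0$ with $\mathbb E|h(x,\xi)|\le K/2$ for all $x\in X$. Let $t\ge M$ be an integer. Fix a value of $\xi^1$ with $H(\xi^1)>Kt$, and then fix $x$ with $h(x,\xi^1)>Kt$. By independence and Markov's inequality,

$$\sum_{i=2}^{t+1}|h(x,\xi^i)|\le Kt$$

with probability at least $1/2$. In that case $\sum_{i=1}^{t+1}h(x,\xi^i)>0$, so $x^*$ does not solve (SP$_{t+1}$). Hence $\mathbb P\{x_{t+1}^*\ne x^*\mid\xi^1\}\ge1/2$ on $\{H(\xi^1)>Kt\}$. Integrating over $\xi^1$ and using A3 gives

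$$\mathbb P\{H(\xi)>Kt\}\le2\,\mathbb P\{x_{t+1}^*\ne x^*\}\le2e^{-ct}.$$

This exponential tail makes every moment finite. ∎

We can now prove the main result.

**Theorem 2.** *Assume A1–A3 and (1). Then*

$$\|nVG-nVD\|_2=O(e^{-cm/9}).\tag{6}$$

*Consequently, if $\frac nm\operatorname{Var}(nVD)\to L$, then $\frac nm\operatorname{Var}(nVG)\to L$.*

*Proof.* Let $F$ be the event that $x_j^*\ne x^*$ for some batch $j$. Then $\mathbb P(F)\le ne^{-cm}$ once $m>M$.

For a given $j$, the numbers $h(x_j^*,\xi^i)$, $i\in I_j$, have a nonnegative sum, since $x_j^*$ is optimal for its batch. None of them can therefore exceed, in absolute value, the sum of their positive parts. These positive parts are at most $H(\xi^i)$, and all the numbers vanish outside $F$. Thus

$$\Delta:=\max_{j\le b}\ \max_{i\in I_j}|h(x_j^*,\xi^i)|\ \le\ \mathbf 1_F\sum_{i=1}^nH(\xi^i).\tag{7}$$

By the inequalities of Cauchy–Schwarz and Minkowski, and by Lemma 1,

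$$\|\Delta\|_4\le\mathbb P(F)^{1/8}\,n\,\|H(\xi)\|_8=O\big(n^{9/8}e^{-cm/8}\big).\tag{8}$$

Set $u_j=\bar G_j-\bar{\bar G}$ and $v_j=\bar D_j-\bar{\bar D}$. By (5), both $\bar G_j-\bar D_j$ and $\bar{\bar G}-\bar{\bar D}$ are convex combinations of the terms $h(x_k^*,\xi^i)$ with $i\in I_k$. So $|u_j-v_j|\le2\Delta$. Also $\|v_j\|_4\le2\|y^1\|_4$, since $v_j$ is a difference of two averages of the $y^i$. Factoring $u_j^2-v_j^2$ and applying the same two inequalities gives

$$
\begin{aligned}
\|nVG-nVD\|_2&\le\frac{nm}{n-m}\,\max_{j\le b}\ \|u_j-v_j\|_4\,\|u_j+v_j\|_4\\
&\le n^2\cdot2\|\Delta\|_4\,\big(2\|\Delta\|_4+4\|y^1\|_4\big).
\end{aligned}
$$

Since $n<(m+1)^{1/r}$ grows only polynomially in $m$, (8) now yields (6).

Standard deviation is a seminorm bounded by $\|\cdot\|_2$. Therefore

$$\left|\sqrt{\tfrac nm\operatorname{Var}(nVG)}-\sqrt{\tfrac nm\operatorname{Var}(nVD)}\right|\le\sqrt{\tfrac nm}\,\|nVG-nVD\|_2\to0,$$

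which proves the last assertion. ∎

Theorem 2 of LB is the special case in which $\gamma/m$ is constant and $L$ is the corresponding classical multiple of $\sigma_{\hat x}^4$. A constant ratio excludes maximal overlap, $\gamma=1$, which the statement above allows.

**Remark 1.** If $\gamma$ does not divide $n-m$, the last few observations lie in no batch and (3) needs a convention. Theorem 2 holds under either natural choice.

- If these observations are left out of both overall averages, the proof is unchanged.
- If they are evaluated at the last batch solution, by setting $B(i)=\{b\}$, include the terms $|h(x_b^*,\xi^i)|$ in the maximum defining $\Delta$. Each such $\xi^i$ is independent of $x_b^*$, and $h(x^*,\cdot)=0$. For $m>M$ this gives $\mathbb Eh(x_b^*,\xi^i)^4\le e^{-cm}\sup_x\mathbb Eh(x,\xi)^4$. By A2, $\|\Delta\|_4$ increases by $O(ne^{-cm/4})$, so (8) and the rest of the proof stand.

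**Remark 2.** Assumption A2 cannot take the place of Lemma 1. Let $X=[0,1]$, let $\xi$ be uniform on $(0,1)$, and let $f(x,\xi)=x-\mathbf 1\{x=\xi\}/\xi$. For each fixed $x$ we have $f(x,\xi)=x$ a.s., so A2 holds and $x^*=0$ is unique. Yet $z_m^*\le\xi^1-1/(m\xi^1)$, so $z_m^*$ is not even integrable. This does not contradict LB's theorem, since A3 fails here by Lemma 1.

### 4.5 Asymptotic Validity of the Confidence Intervals

For $0<\alpha<1$, let $t_{d,\alpha}$ be the $1-\alpha$ quantile of Student's $t$ distribution with $d$ degrees of freedom.

**Theorem 3.** *Assume A1–A3 and (1). Suppose that $\sigma_{\hat x}>0$, that $nVD\to\sigma_{\hat x}^2$ in probability, and that $d=d_l\to\infty$. Then*

$$\mathbb P\Big\{\mu_{\hat x}\le\bar{\bar G}+t_{d,\alpha}\sqrt{VG}\Big\}\to1-\alpha.$$

*Proof.* By Theorem 1, replacing $(\bar{\bar G},VG)$ by $(\bar{\bar D},VD)$ changes the probability by $o(1)$. The claim for $(\bar{\bar D},VD)$ follows from the central limit theorem and Slutsky's theorem, because $t_{d,\alpha}$ tends to the standard normal quantile. ∎

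LB states this result for $\hat x\ne x^*$ and uses $\sigma_{\hat x}>0$ implicitly when standardizing. If $\sigma_{\hat x}=0$, then $\bar{\bar D}=\mu_{\hat x}$ and $VD=0$ a.s., and the coverage tends to one.

## 5 Conclusions

Under A1–A3 and the batching structure (1), the OMRP variance estimator and its nonoptimized counterpart differ in mean square by an amount exponentially small in the batch size. The proof rests on two facts: the single-scenario regret has an exponential tail, and the sum of these regrets bounds every optimization error. The variance reduction theorem of Love and Bayraksan follows without any classification of the batches, and the fraction of overlap need not be constant.

## References

L. E. Baum, M. Katz, and R. R. Read. Exponential convergence rates for the law of large numbers. *Transactions of the American Mathematical Society*, 102:187–199, 1962.

H. Damerdji. Mean-square consistency of the variance estimator in steady-state simulation output analysis. *Operations Research*, 43(2):282–291, 1995.

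P. Erdős. On a theorem of Hsu and Robbins. *Annals of Mathematical Statistics*, 20:286–291, 1949.

A. J. Kleywegt, A. Shapiro, and T. Homem-de-Mello. The sample average approximation method for stochastic discrete optimization. *SIAM Journal on Optimization*, 12(2):479–502, 2002.

H. Lam and H. Qian. Bounding optimality gap in stochastic optimization via bagging: Statistical efficiency and stability. arXiv:1810.02905, 2018.

D. Love and G. Bayraksan. Overlapping batches for the assessment of solution quality in stochastic programs. In *Proceedings of the 2011 Winter Simulation Conference*, pages 4184–4195, 2011.

D. Love and G. Bayraksan. Overlapping batches for the assessment of solution quality in stochastic programs. *ACM Transactions on Modeling and Computer Simulation*, 25(3), 2015. doi:10.1145/2701421.

D. Love and G. Bayraksan. Overlapping batches for the assessment of solution quality in stochastic programs. Manuscript, n.d. (cited as LB). https://archive.math.arizona.edu/dlove/papers/love_omrp.pdf.

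A. Madansky. Inequalities for stochastic linear programming problems. *Management Science*, 6(2):197–204, 1960.

W. K. Mak, D. P. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, 24(1–2):47–56, 1999.

M. S. Meketon and B. Schmeiser. Overlapping batch means: Something for nothing? In *Proceedings of the 1984 Winter Simulation Conference*, pages 227–230, 1984.

A. Shapiro and T. Homem-de-Mello. On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs. *SIAM Journal on Optimization*, 11(1):70–86, 2000.

Z. Su, R. Pasupathy, Y. Yeh, and P. W. Glynn. Overlapping batch confidence intervals on statistical functionals constructed from time series: Application to quantiles, optimization, and estimation. arXiv:2307.08609, 2023.

P. D. Welch. On the relationship between batch means, overlapping means and spectral estimation. In *Proceedings of the 1987 Winter Simulation Conference*, pages 320–323, 1987.
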